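# Radial Basis Function Regularization for Linear Inverse Problems without Periodization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularization with a periodized Gaussian kernel is known to be rate optimal for both mildly and severely ill-posed linear inverse problems. We determine how much of this holds for the Gaussian and inverse multiquadric kernels themselves, with a fixed bandwidth, on a bounded domain in any dimension. For convolution operators, some tuning rule attains the minimax rate if and only if the degree of ill-posedness is less than 1/2. The X-ray transform lies at the threshold, and we find the exact logarithmic factor that it loses. Above the threshold every operator loses a power of the noise level. In the standard severely ill-posed problems the method is inconsistent, even for analytic signals. All the negative results hold when an oracle that sees both the data and the signal chooses the tuning parameter.

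**Keywords:** Inverse problem, minimax rate of convergence, radial basis function, Runge phenomenon, tomography.

## 1 Introduction

Penalized least squares with a radial basis function is a standard way to recover a function from noisy data. A positive definite radial function $\Phi$ on $\mathbb R^d$ generates a reproducing kernel Hilbert space $\mathcal H$ with squared norm
$$\|v\|_\Phi^2=(2\pi)^{-d/2}\int|\tilde v(\omega)|^2/\tilde\Phi(\omega)\,d\omega ,$$
where the tilde denotes the Fourier transform. Suppose that a function $f$ on a bounded domain $\Omega$ is observed through
$$Y=Af+\epsilon W. \tag{1}$$
Here $A$ is a bounded injective operator from $L_2(\Omega)$ to a Hilbert space, and $W$ is Gaussian white noise. The regularized estimate is
$$\hat f_\lambda=\arg\min_{v\in\mathcal H}\left\{\|Av\|^2-2\langle Y,Av\rangle+\lambda\|v\|_\Phi^2\right\}. \tag{2}$$

Lin and Brown (2004) showed, for $A$ the identity, that a single Gaussian kernel is rate optimal for every order of smoothness once $\lambda$ is tuned. Valencia and Yuan (2011) showed that it also accommodates every degree of ill-posedness, mild or severe. Both papers replace $\Phi$ by its periodization, so that the kernel and the operator are diagonal in one basis. Lin and Brown (2004, Section 7) expected the Gaussian kernel itself to behave similarly.

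Later work leaves this question open for inverse problems. The theory in Hilbert scales (Natterer (1984); Gugushvili, van der Vaart and Yan (2020)) dispenses with a common basis, but ties the penalty to a scale in which the operator is smoothing. Lin and Reimherr (2025) obtain optimal rates for a fixed Gaussian kernel in direct regression, under conditions on its eigenfunctions. Hou and Li (2026) estimate derivatives with a shrinking bandwidth. Karvonen and Oates (2026) criticize analytic kernels for overconfidence and poor conditioning, which are separate matters from the risk of (2).

We show that optimality survives exactly when the degree of ill-posedness $\beta$ is less than $1/2$. For $\beta\ge1/2$ the estimate (2) is suboptimal under every tuning. In the severely ill-posed model of Valencia and Yuan it need not converge at all. The cause is that (2) behaves like a polynomial fit of some degree $N$. Such a fit resolves the scale $N^{-1}$ in the interior but the scale $N^{-2}$ at the boundary, where the ill-posedness then costs much more.

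Related effects are known in numerical analysis. They include the loss of derivatives in polynomial projection (Canuto and Quarteroni (1982)), the possible divergence of least squares projection (Seidman (1980)), and the Runge phenomenon for Gaussian interpolation (Platte and Driscoll (2005)). Our argument in the severe case builds on the stability barriers of Platte, Trefethen and Kuijlaars (2011) and Adcock, Hansen and Shadrin (2014). The positive result borrows the localization method of Nitsche and Schatz (1974), the variational difference quotients of Savaré (1998), and a commutator estimate in the spirit of Jawerth, Rochberg and Weiss (1986).

Section 2 specifies the operators, parameter spaces and kernels. Section 3 states the results, and Section 4 proves them.

## 2 Radial Basis Function Regularization on a Bounded Domain

Throughout, $\Omega\subset\mathbb R^d$ is bounded, open and convex, and contains the origin. We assume that some polynomial $G$ satisfies $0<G\le1$ on $\Omega$, $G=0$ on $\partial\Omega$, and $\nabla G\ne0$ at some boundary point. Intervals, boxes, convex polytopes and ellipsoids all qualify.

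We write $\|\cdot\|$ for the norm of $L_2(\Omega)$, and put $\|f\|_A=\|Af\|$. The norm of $H^t(\mathbb R^d)$ is $\|\cdot\|_{H^t}$, functions on $\Omega$ being extended by zero. The smallest $H^t$ norm of an extension of $f$ from $\Omega$ is $\|f\|_t$. The symbols $\lesssim$ and $\asymp$ hide constants, $c$ and $C$ are generic positive constants, and $O(N^{-\infty})$ means $O(N^{-k})$ for every $k$.

### 2.1 Ill-posedness

We call $A$ *mildly ill-posed of degree* $\beta\ge0$ if
$$\|f\|_{-\beta}\lesssim\|f\|_A\lesssim\|f\|_{H^{-\beta}}. \tag{3}$$
This covers periodic convolutions with multipliers of order $(1+|k|)^{-\beta}$, and integration of order $\beta$ on an interval. It also covers the Radon transform, with $\beta=(d-1)/2$, and the X-ray transform, with $\beta=1/2$ (Natterer (1986, Section II.5)).

Such an operator is of *convolution type* if
$$\|f\|_A^2=\int a(\omega)|\tilde f(\omega)|^2d\omega\asymp\|f\|_{H^{-\beta}}^2,$$
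where $a$ is real and even and $|\partial^\alpha a(\omega)|\lesssim(1+|\omega|)^{-2\beta-|\alpha|}$ for all $\alpha$. For $\Omega=(-\pi,\pi)^d$ and $\beta<1/2$ we also allow the periodic version, in which the integral is a sum over $\mathbb Z^d$. The X-ray transform is of convolution type, because the kernel $c|x|^{1-d}$ of $A^*A$ may be cut off smoothly outside $\Omega-\Omega$.

Now let $L$ be $-\Delta$ with Dirichlet, Neumann or, on a box, periodic boundary conditions. Let $\omega_j^2$ and $\varphi_j$ be its eigenvalues and orthonormal eigenfunctions, and put $\theta_j=\langle f,\varphi_j\rangle$. We call $A$ *severely ill-posed* if
$$\|f\|_A^2\asymp\sum_j b(\omega_j)^2\theta_j^2,\qquad b(r)=\exp(-\beta r^\gamma),\quad\beta>0,\ \gamma\ge1. \tag{4}$$
The periodic case with $d=\gamma=1$ is the model of Valencia and Yuan. The case $\gamma=2$ is the backward heat equation.

### 2.2 Parameter spaces

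For $s>0$, let $\mathcal S^s$ and $\mathcal C^s$ be the unit balls of the Sobolev and Hölder spaces of order $s$ on $\Omega$. Let $\mathcal S^s_0$ consist of the members of $\mathcal S^s$ supported in a fixed compact set $K\subset\Omega$ with nonempty interior. Under (3), the minimax squared $L_2$ risk on each of these spaces is of order
$$\epsilon^{\frac{4s}{2s+2\beta+d}}, \tag{5}$$
by the usual wavelet arguments (see, e.g., Donoho (1995); Cavalier (2008)).

Under (4) we use the ellipsoids
$$\Theta^s=\Big\{f:\sum_j(1+\omega_j)^{2s}\theta_j^2\le1\Big\},\qquad\Theta^\infty(\alpha)=\Big\{f:\sum_je^{2\alpha\omega_j}\theta_j^2\le1\Big\}.$$

### 2.3 Radial basis functions and tuning

We consider two kernels, each with a fixed bandwidth $\varrho>0$ and an associated function $\ell$:

- the Gaussian $\Phi(x)=\exp(-|x|^2/2\varrho^2)$, with $\ell(n)=\log(e+n)$;
- the inverse multiquadric $\Phi(x)=(\varrho^2+|x|^2)^{-\nu}$, $\nu>d/2$, with $\ell(n)=1$.

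Put $\lambda_N=\exp\{-N\ell(N)\}$ for real $N>0$. Our lower bounds concern the oracle risk
$$\mathcal R(\Theta)=\sup_{f\in\Theta}\mathbb E\inf_{\lambda>0}\|\hat f_\lambda-f\|^2 ,$$
which is at most the worst-case risk of any tuning rule, data-driven or not.

## 3 Main Results

All results hold for both kernels. We start with the problems in which the method succeeds or nearly does.

**Theorem 1** *Let $A$ be of convolution type. Draw $\log\lambda$ uniformly from $[\log\lambda_{2N},\log\lambda_N]$, independently of the data.*

*(a) (Below the threshold) Let $\beta<1/2$ and $N\asymp\epsilon^{-2/(2s+2\beta+d)}$. For $\Theta=\mathcal C^s$ or $\mathcal S_0^s$,*
$$\sup_{f\in\Theta}\mathbb E\|\hat f_\lambda-f\|^2\asymp\epsilon^{\frac{4s}{2s+2\beta+d}}.$$
*The same holds for $\Theta=\mathcal S^s$ if $d=1$ and $s>\beta$.*

*(b) (At the threshold) Let $\beta=1/2$ and $N\asymp\{\epsilon^2\log(1/\epsilon)\}^{-1/(2s+1+d)}$. Then*
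$$\sup_{f\in\mathcal S_0^s}\mathbb E\|\hat f_\lambda-f\|^2\asymp\mathcal R(\mathcal S_0^s)\asymp\Big(\epsilon^2\log\frac1\epsilon\Big)^{\frac{2s}{2s+1+d}}.$$

In particular, for each signal, most values of $\log\lambda$ in the stated interval give the stated rate. Part (b) is the exact rate of the optimally tuned method in X-ray tomography.

The next result needs nothing of the operator beyond (3).

**Theorem 2** *Let $A$ be mildly ill-posed of degree $\beta$, and let $\Theta$ be $\mathcal C^s$, $\mathcal S^s$ or $\mathcal S_0^s$.*

*(a) (At the threshold) If $\beta=1/2$, then*
$$\mathcal R(\Theta)\gtrsim\Big(\epsilon^2\log\frac1\epsilon\Big)^{\frac{2s}{2s+1+d}}.$$

*(b) (Above the threshold) If $\beta>1/2$ and $d\ge2$, then*
$$\mathcal R(\Theta)\gtrsim\epsilon^{\frac{4s}{2s+4\beta+d-1}}.$$
*For $d=1$ this holds with the right side multiplied by $\{\log(1/\epsilon)\}^{2-4\beta}$.*

*(c) (Interior error) For any $\beta$, take $\lambda=\lambda_N$ with $N\asymp\epsilon^{-2/(2s+2\beta+d)}$. Uniformly over $\Theta$, the squared $L_2$ risk on any fixed compact subset of $\Omega$ is at most of order (5). On $\Omega$ it is $O(\epsilon^{4(s-\beta)/(2s+2\beta+d)})$.*

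The bounds in (a) and (b) are of larger order than (5). For convolution operators, therefore, the minimax rate is attainable if and only if $\beta<1/2$. The loss occurs at the boundary, even when the signal vanishes there. By (c), smooth signals are still recovered at a polynomial rate. This fails under severe ill-posedness.

**Theorem 3** *Let $A$ be severely ill-posed. There is $\alpha_0>0$ such that the following hold for $0<\alpha\le\alpha_0$.*

*(a) (Typical analytic signals) Let $f=\sum_je^{-2\alpha\omega_j}\zeta_j\varphi_j$, where the $\zeta_j$ are independent standard normal variables, independent of the noise. Then*
$$\lim_{c\downarrow0}\ \liminf_{\epsilon\to0}\ \mathbb P\Big(\inf_{\lambda>0}\|\hat f_\lambda-f\|\ge c\Big)=1.$$
*In particular, for almost every such $f$, no tuning rule is consistent.*

*(b) (Sobolev and analytic spaces) As $\epsilon\to0$, $\mathcal R(\Theta^\infty(\alpha))\asymp1$, and $\mathcal R(\Theta^s)\asymp1$ for every $s>0$.*

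In the model of Valencia and Yuan, then, the same data and the same signals give a minimax estimator with the periodized Gaussian kernel and an inconsistent one with the Gaussian kernel itself. Table 1 collects the results.

| Ill-posedness | Minimax rate | Best tuning of (2) |
|---|---|---|
| Mild, $\beta<1/2$ | $\epsilon^{4s/(2s+2\beta+d)}$ | minimax rate |
| Mild, $\beta=1/2$ | $\epsilon^{4s/(2s+1+d)}$ | $\{\epsilon^2\log(1/\epsilon)\}^{2s/(2s+1+d)}$ |
| Mild, $\beta>1/2$ | $\epsilon^{4s/(2s+2\beta+d)}$ | at least $\epsilon^{4s/(2s+4\beta+d-1)+o(1)}$ |
| Severe | $\{\log(1/\epsilon)\}^{-2s/\gamma}$ | no convergence |

*Table 1: Squared $L_2$ risk for signals of smoothness $s$, under the hypotheses of Theorems 1–3.*

We have not determined the exact exponent for $\beta>1/2$. Nor do we know whether Theorem 1(a) holds for a prescribed $\lambda$, or on $\mathcal S^s$ when $d\ge2$. The lower bounds do not cover a bandwidth that changes with $\epsilon$.

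## 4 Risk Analysis

We first compare $\mathcal H$ with the spaces $\mathcal P_n$ of polynomials of degree at most $n$. Fix a cube $\mathcal Q$ containing a neighborhood of $\bar\Omega$. For the Gaussian let $\mathcal M_k=\mathcal P_k$. For the inverse multiquadric let $\mathcal M_k$ be the trigonometric polynomials of degree at most $k$ on $\mathcal Q$.

**Lemma 1** *(a) There are linear maps $P_n:\mathcal H\to\mathcal P_n$ with $\|v-P_nv\|\lesssim e^{-cn\ell(n)}\|v\|_\Phi$.*

*(b) There is a linear map $p\mapsto v$ from $\mathcal P_n$ to $\mathcal H$ with $\|p-v\|\le e^{-n}\|p\|$ and $\|v\|_\Phi\le e^{Cn\ell(n)}\|p\|$.*

*(c) Let $1\le k\le n$, $v\in\mathcal H$, and $q\in\mathcal M_k$ with $|q|\le1$ on $\mathcal Q$. Some $v'\in\mathcal H$ satisfies $\|qv-v'\|\lesssim e^{-cn\ell(n)}\|v\|_\Phi$ and $\|v'\|_\Phi\le e^{Ck\ell(n)}\|v\|_\Phi$.*

*Proof.* For the Gaussian, the functions $\Phi(x)x^\alpha/(\varrho^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel (2006)). Hence $|v(z)|\le\|v\|_\Phi e^{|\mathrm{Im}\,z|^2/\varrho^2}$ on $\mathbb C^d$. For the inverse multiquadric,
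$$\tilde\Phi(\omega)\asymp(1+|\omega|)^{\nu-(d+1)/2}e^{-\varrho|\omega|}$$
(Wendland (2005, Theorem 6.13)). Hence $v$ is holomorphic and bounded by $C\|v\|_\Phi$ for $|\mathrm{Im}\,z|\le\varrho/4$.

(a) For the Gaussian, use the Taylor polynomial and Cauchy's estimate at radius $\sqrt n$. For the inverse multiquadric, truncate the Chebyshev expansion on $\mathcal Q$.

(b) The coefficients of $p$ are at most $C^n\|p\|$. Put
$$v(x)=p(x)\,e^{-m|x|^2}\sum_{i\le C_1n}(m|x|^2)^i/i!,$$
with $m=1/2\varrho^2$ for the Gaussian and $m=n$ otherwise. For large $C_1$ we have $|p-v|\le e^{-n}|p|$ on $\Omega$. The Gaussian norm bound is read off from the basis. In the other case $\|v(\cdot+iy)\|_{L_2(\mathbb R^d)}\le C^n\|p\|$ for $y\in\{\pm\varrho\}^d$, and Plancherel's theorem gives the bound.

(c) For the Gaussian, truncate the basis expansion of $v$ at degree $n$ and multiply by $q$. The absolute coefficients of $q$ sum to at most $C^k$, and multiplication by $x_i$ has norm $O(\sqrt n)$ up to degree $2n$. For the inverse multiquadric take $v'=qv$, and use $\tilde\Phi(\omega)\lesssim e^{C|\tau|}\tilde\Phi(\omega+\tau)$. ∎

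Let $X$ be the completion of $L_2(\Omega)$ under $\|\cdot\|_A$. Restriction from $\mathcal H$ to $X$ is injective by analyticity. By Lemma 1 it is Hilbert–Schmidt with dense range. So $X$ has an orthonormal basis $(v_j)$ that is also an orthogonal basis of $\mathcal H$, with $\|v_j\|_\Phi^2=1/\mu_j$ and $\sum\mu_j<\infty$. The estimator is
$$\hat f_\lambda=\sum_j\sigma_jy_jv_j,\qquad\sigma_j=\frac{\mu_j}{\mu_j+\lambda},\qquad y_j=\langle f,v_j\rangle_A+\epsilon\xi_j, \tag{6}$$
with independent standard normal $\xi_j$. Its mean is $Sf$, where $Sv_j=\sigma_jv_j$. Define
$$\|v\|_\lambda^2=\|v\|_A^2+\lambda\|v\|_\Phi^2,\qquad D(w)^2=\min_{v\in\mathcal H}\{\|w-v\|_A^2+\lambda\|v\|_\Phi^2\}=\langle w-Sw,w\rangle_A .$$
Expanding in the basis gives
$$\|Sg\|_\lambda\le\|g\|_A,\quad\langle g-Sg,v\rangle_A=\lambda\langle Sg,v\rangle_\Phi,\quad|\langle g-Sg,w\rangle_A|\le\|g\|_AD(w). \tag{7}$$
Lemma 1(a) and (b) provide constants $C_0$ and $c_0$ such that, for large $N$,
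$$\|v-P_nv\|\le e^{-n/C_0}\lambda_N^{1/2}\|v\|_\Phi\qquad(v\in\mathcal H,\ n\ge C_0N), \tag{8}$$
$$\|p-v\|+\lambda_N^{1/2}\|v\|_\Phi\le e^{-cN}\|p\|\qquad(p\in\mathcal P_{c_0N},\ v=v(p)). \tag{9}$$

For $0<h\le1/4$, mollify the indicator of $(1-h)\Omega$ at scale $ch$. This gives a cutoff $\chi_h$ that equals one on $(1-2h)\Omega$ and is supported in $(1-h/2)\Omega$.

For $\beta<1/2$ we use Hardy's inequality
$$\int g^2\,\mathrm{dist}(x,\partial\Omega)^{-2\beta}dx\lesssim\|g\|_{H^\beta}^2$$
(Grisvard (1985, Section 1.4.4)). It implies that $1_\Omega$ and the functions $h^{|\alpha|}\partial^\alpha\chi_h$ are multipliers of $H^{\pm\beta}$, uniformly in $h$. Indeed, for $\beta>0$, each such function $m$ satisfies
$$\int|m(x)-m(y)|^2|x-y|^{-d-2\beta}dy\lesssim\mathrm{dist}(x,\partial\Omega)^{-2\beta}.$$
For $\beta\ge1/2$ we use these cutoffs only with $h$ fixed.

Finally, for $z\in\Omega$, let $T_{h,z}x=(1-h)x+hz$. By convexity this maps $\Omega$ into itself. Fix a smooth probability density $\eta$ supported in a closed ball $B\subset\Omega$.

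**Lemma 2** *For $p\in\mathcal P_n$ and $t\ge0$,*
$$\|\nabla p\|\lesssim n^2\|p\|,\qquad\|p\|\lesssim n^{2\beta}\|p\|_{-\beta},\qquad\|\chi_hp\|_{H^{t-\beta}}\lesssim(n/h)^t\|p\|_{-\beta}.$$
*The first inequality also holds in the supremum norm. The last is uniform in $h$ if $\beta<1/2$.*

*Proof.* Apply Markov's inequality to the vector-valued polynomial $h\mapsto p\circ T_{h,z}$ on $[0,1/2]$. This bounds $(z-x)\cdot\nabla p$, and varying $z$ gives the first claim. The second follows from the first and the interpolation identity
$$L_2(\Omega)=(H^{-\beta}(\Omega),H^1(\Omega))_{\beta/(1+\beta),2}\qquad(\beta>0), \tag{10}$$
valid on Lipschitz domains (Triebel (2002)).

For the third, let $\Omega'=(1-h/4)\Omega$. For a unit vector $e$, the polynomial $\tau\mapsto p(\cdot+\tau e)$ is bounded by $\|p\|_{-\beta}$ in $H^{-\beta}(\Omega')$ for $|\tau|\le ch$. Bernstein's inequality bounds its $j$th derivative at zero by $C(n/h)^j\|p\|_{-\beta}$. Leibniz's rule and the multiplier bounds give the claim for integer $t$, and interpolation gives the rest. ∎

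Now suppose that (3) holds and $\lambda=\lambda_N$. Lemma 2 and (8) give
$$\|v\|\lesssim N^{2\beta}\|v\|_\lambda,\qquad\|\chi_hv\|\lesssim(N/h)^\beta\|v\|_\lambda,\qquad\sum_j\sigma_j\lesssim N^d. \tag{11}$$
For the last bound, note that the $\sigma_j^{1/2}$ are the singular values of the embedding of $(\mathcal H,\|\cdot\|_\lambda)$ in $X$. Since $\|v-Sv\|_\lambda\le\lambda^{1/2}\|v\|_\Phi$, (9) and (11) give
$$\|g-Sg\|\lesssim N^{2\beta}\,\mathrm{dist}(g,\mathcal P_{c_0N})+e^{-cN}\|g\|. \tag{12}$$

Let $p$ be the $L_2$ projection of $g$ on $\mathcal P_{c_0N}$. Jackson's theorem gives $\|g-p\|\lesssim N^{-t}\|g\|_t$ for $t\ge0$. Applying it also to test functions in $H^\beta$ yields
$$\|g-p\|_A\lesssim N^{-\beta}\|g-p\|,\qquad D(g)\lesssim N^{-t-\beta}\|g\|_t. \tag{13}$$

### 4.1 Proof of Theorem 1

#### 4.1.1 The variance

Let $\kappa(n)$ be $1$, $\log n$ or $n^{2\beta-1}$ according as $\beta<1/2$, $\beta=1/2$ or $\beta>1/2$.

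**Lemma 3** *Under (3), with $\lambda=\lambda_N$, $\ \mathbb E\|\hat f_\lambda-Sf\|^2\lesssim\epsilon^2N^{2\beta+d}\kappa(N)$.*

*Proof.* We first show that a $\|\cdot\|_{-\beta}$-orthonormal basis $(p_i)$ of $\mathcal P_n$ satisfies
$$\sum_i\|p_i\|^2\lesssim n^{2\beta+d}\kappa(n). \tag{14}$$
Assume $\beta>0$, the other case being trivial. The map $Up=p\circ T_{h,z}$ acts on $(\mathcal P_n,\|\cdot\|_{-\beta})$ with norm at most $(1-h)^{-\beta-d/2}$. It is triangular with respect to degree, with eigenvalues $(1-h)^j$, $j\le n$. Hence its Hilbert–Schmidt norm satisfies
$$\|I-U\|_{HS}^2=\dim\mathcal P_n-2\,\mathrm{tr}\,U+\|U\|_{HS}^2\lesssim n^{d+1}h .$$
Put $m_p(h)^2=\int_B\|p\circ T_{h,z}-p\|_{-\beta}^2dz$. Then $\sum_im_{p_i}(h)^2\lesssim n^{d+1}h$.

Let $R_hp=\int p\circ T_{h,z}\,\eta(z)dz$. This is a mollification at scale $h$ followed by a dilation, so $\|R_hp\|\lesssim h^{-\beta}\|p\|_{-\beta}$. Integration by parts in $z$ gives
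$$\nabla R_hp=-\frac{1-h}{h}\int(p\circ T_{h,z}-p)\nabla\eta(z)\,dz .$$
Therefore $\|p-R_h^2p\|_{-\beta}+h^{1+\beta}\|\nabla R_h^2p\|\lesssim m_p(h)$.

Take dyadic numbers $h_0\asymp n^{-1}$ and $h_1\asymp n^{-2}$, and write
$$p=R_{h_0}^2p+\sum_{h_1<h\le h_0}(R_{h/2}^2-R_h^2)p+(p-R_{h_1}^2p),$$
with $h$ dyadic. Bound the sum by (10) and the last term by Lemma 2. This gives
$$\|p\|^2\lesssim n^{2\beta}\|p\|_{-\beta}^2+\sum_{h_1\le h\le h_0}h^{-2\beta}m_p(h)^2 .$$
Summing over the basis proves (14).

By (6), the variance is at most $\epsilon^2$ times the squared Hilbert–Schmidt norm of the embedding of $(\mathcal H,\|\cdot\|_\lambda)$ in $L_2(\Omega)$. Write this embedding as $P_{n_0}+\sum(P_{2n}-P_n)$, where $n_0=\lceil C_0N\rceil$ and $n=2^in_0$. By (8), these maps have norms $O(1)$ and $O(e^{-n/C_0})$ into $(\mathcal P_{2n},\|\cdot\|_{-\beta})$. Now apply (14) to each term. ∎

#### 4.1.2 Localization for most tuning parameters

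To bound the bias, we show that a residual away from the boundary rarely excites the boundary layer. Let $A$ be of convolution type with $\beta\le1/2$. Put $t=\log(1/\lambda)$, and let $\mathrm{Av}$ denote the average over the interval in Theorem 1, whose length is at least $N\ell(N)$. For $r\in L_2(\Omega)$ write $u_t=Sr$ and $e_t=r-u_t$.

**Lemma 4** *Let $k\ge1$ and $q\in\mathcal M_k$. Suppose $|q|\le1$ on $\mathcal Q$ and $\|qg\|_A\le\|g\|_A$ for all $g$. Then*
$$\mathrm{Av}\,|\langle e_t,qu_t\rangle_A|\lesssim(k/N)\|r\|_A^2 .$$

*Proof.* We may assume $k\le N$ and $\|r\|_A=1$. Apply Lemma 1(c) with $n$ a large multiple of $N$, and write its growth factor as $e^{w/2}$, where $w\asymp k\ell(N)$. Put $\pi(t)=e^{-t/2}\|u_t\|_\Phi$ and $d_t=u_t-u_{t-w}$. Each $\sigma_j$ increases from $0$ to $1$ in $t$, with derivative $\sigma_j(1-\sigma_j)$. Consequently
$$\int_{\mathbb R}\pi(t)^2dt=1,\qquad\int_{\mathbb R}\|d_t\|_A^2dt\le w,\qquad\|d_t\|_\Phi\le\|u_t\|_\Phi .$$
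Now decompose
$$\langle e_t,qu_t\rangle_A=\langle e_t,qu_{t-w}\rangle_A+\langle e_{t+w},qd_t\rangle_A+\langle d_{t+w},qd_t\rangle_A .$$
By Lemma 1(c) and the identity in (7), its absolute value on the averaging interval is at most
$$\pi(t)\pi(t-w)+\pi(t+w)\pi(t)+\|d_{t+w}\|_A\|d_t\|_A+O(e^{-N}).$$
The first three terms integrate to at most $2+w$. ∎

Call $h$ *admissible* if it is fixed, or if $\beta<1/2$ and $h\ge N^{-1+\delta}$ for a fixed $\delta>0$. Put $\psi=1-\chi_h$.

**Lemma 5** *For admissible $h$ and $g\in L_2(\Omega)$,*
$$|\langle\psi e_t,g\rangle_A-\langle e_t,\psi g\rangle_A|\lesssim(Nh)^{-1/2}\|r\|_A\|g\|_A .$$

*Proof.* Let $\|g\|_A=1$, and let $M$ be the Fourier multiplier with symbol $a$. The difference equals $\langle e_t,F\rangle$, where $F=[\psi,M]g$. We claim that
$$\|F\|_{H^\beta}+h\|F\|_{H^{\beta+1}}\lesssim1. \tag{15}$$
The multiplier bounds handle $\|F\|_{H^\beta}$, and also the first term in
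$$\partial_iF=(\partial_i\psi)Mg+[\psi,\partial_iM]g .$$
Split $\partial_iM$ smoothly at frequency $1/h$. Its low part maps $H^{-\beta}$ to $H^\beta$ with norm $O(1/h)$, so the multiplier bounds apply again.

After rescaling $x$ by $h$, the high part is $h^{2\beta-1}$ times a symbol of order $1-2\beta$, and $\psi$ has bounded derivatives, both uniformly in $h$. Commuting with $\psi$ lowers the order by one. Thus the commutator has norm $O(1/h)$ between the spaces with Fourier weights $(h^{-1}+|\omega|)^{\mp\beta}$, and hence from $H^{-\beta}$ to $H^\beta$. This proves (15). The same argument applies on the torus.

Let $w\in X$ represent $F$, so that $\langle\cdot,w\rangle_A=\langle\cdot,F\rangle$ and $\|w\|_A\lesssim1$. By (7) it suffices to show $D(w)\lesssim(Nh)^{-1/2}$. On the torus, $w=M^{-1}F$ satisfies $\|w\|_{1-\beta}\lesssim1/h$, and (13) applies.

Otherwise, let $\tau=1/N$, and let $w_z\in X$ be the push-forward of $w$ under $T_{\tau,z}$. The bounds on $a$ and $\nabla a$ give $\|w_z\|_A^2\le\|w\|_A^2+C\tau$. Therefore, by (15),
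$$\|w_z-w\|_A^2=\|w_z\|_A^2-\|w\|_A^2-2\langle w,F\circ T_{\tau,z}-F\rangle\lesssim\tau/h .$$
The average $\bar w=\int w_z\eta(z)dz$ satisfies $\nabla\bar w=\tau^{-1}\int(w_z-w)\nabla\eta(z)dz$. So (13) gives
$$D(w)\lesssim\|w-\bar w\|_A+\tau\|\bar w\|_{1-\beta}\lesssim(\tau/h)^{1/2}.\qquad∎$$

**Lemma 6** *If $h$ is admissible and $r$ vanishes outside $(1-2h)\Omega$, then*
$$\mathrm{Av}\,\|Sr\|^2\lesssim(N/h)^{2\beta}\|r\|_A^2 .$$

*Proof.* Let $\|r\|_A=1$. Since $\psi r=0$, we have $\psi e_t=-\psi u_t$. Lemma 5 with $g=\psi e_t$ gives
$$\|\psi u_t\|_A^2\lesssim|\langle e_t,\psi^2u_t\rangle_A|+(Nh)^{-1}.$$

For dyadic $k\ge1/h$, let $q_k$ be the $k$th de la Vallée Poussin mean of $\psi^2$ on $\mathcal Q$. The error $\psi^2-q_k$ is $k^{-2}$ times a sum of convolutions of second derivatives of $\psi^2$ with kernels bounded in $L_1$. Both its supremum norm and its multiplier norm on $X$ are therefore $O((kh)^{-2})$. For the Gaussian, replace $q_k$ by its Taylor polynomial of degree $Ck$. This changes it by at most $e^{-k}$ in $C^1(\mathcal Q)$.

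Apply Lemma 4 to the first $q_k$ and to each difference $q_{2k}-q_k$. We obtain
$$\mathrm{Av}\,\|\psi u_t\|_A^2\lesssim\frac1{Nh}+\sum_k\frac kN(kh)^{-2}\lesssim\frac1{Nh}.$$
By (8) and admissibility, $\psi u_t$ is within $O(N^{-\infty})$ of $\mathcal P_{CN}$. Since $\beta\le1/2$, Lemma 2 now gives
$$\mathrm{Av}\,\|\psi u_t\|^2\lesssim N^{4\beta}(Nh)^{-1}\le(N/h)^{2\beta}.$$
The remaining part $\chi_hu_t$ is bounded by (11). ∎

#### 4.1.3 The bias

We show that $\mathrm{Av}\,\|f-Sf\|^2\lesssim N^{-2s}$. With Lemma 3 this gives the upper bounds in Theorem 1. The lower bounds follow from (5) and Theorem 2(a).

Extend $f$ to $\mathbb R^d$, by zero in the case of $\mathcal S_0^s$. Write $f=f_N+r$, using a smooth frequency cutoff at $cN$ with $c$ small. The Taylor polynomial of $f_N$ of degree $\lfloor c_0N\rfloor$ is exponentially accurate on $\Omega$. By (12), $f_N-Sf_N$ is negligible. As $\|r\|\lesssim N^{-s}$, it remains to bound $Sr$ in root mean square over $t$.

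*The space $\mathcal S_0^s$.* For a small fixed $h$ we have $\|(1-\chi_h)r\|=O(N^{-\infty})$ and $\|\chi_hr\|_A\lesssim N^{-s-\beta}$. Apply (11) to the first part, and Lemma 6 with $h/4$ to the second.

*The space $\mathcal C^s$.* Here $|r|\lesssim N^{-s}$, and $r=\mathrm{div}\,\rho$ with $|\rho|\lesssim N^{-s-1}$. Let $\chi$ be a cutoff at scale $h\ge1/N$, supported within $O(h)$ of $\partial\Omega$. Write
$$\chi r=\mathrm{div}(\chi\rho)-\rho\cdot\nabla\chi .$$
Interpolate the first term between $H^{-1}$ and $L_2$, and apply Hardy's inequality to the second. This gives $\|\chi r\|_A\lesssim h^{1/2}N^{-s-\beta}$.

Split $r$ by the cutoffs $\chi_{1/4}$, $\chi_{h/2}-\chi_h$ and $1-\chi_{h_1}$, with $h$ dyadic and $h_1\asymp N^{-2\beta}$. The first piece has $A$-norm $O(N^{-s-\beta})$ by the same argument. Use Lemma 6 for every piece except the last, and (11) for the last. Because $\beta<1/2$, the total is at most a constant times
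$$\sum_h(N/h)^\beta h^{1/2}N^{-s-\beta}+N^{2\beta}h_1^{1/2}N^{-s-\beta}\lesssim N^{-s}.$$

*The space $\mathcal S^s$, $d=1$.* We may take $\Omega=(-1,1)$. Split $r$ into dyadic frequency bands $r_\Lambda$, $\Lambda\gtrsim N$, so that $\|r_\Lambda\|\lesssim\Lambda^{-s}$ and $\|r_\Lambda\|_A\lesssim\Lambda^{-s-\beta}$. By (11), the bands with $\Lambda>N^{3/2-\delta}$ contribute $O(N^{2\beta-(3/2-\delta)(s+\beta)})$. Since $s>\beta$, this is $O(N^{-s})$ for small $\delta$.

For each remaining band take $h=c(N/\Lambda)^2$ with $c$ small, which is admissible. On the support of $(1-\chi_h)(\cos\vartheta)$, the phase $\omega\cos\vartheta$ has derivative at most $c_0N/2$ for $|\omega|\le2\Lambda$. Its higher derivatives are $O(N^{3/2})$. Repeated integration by parts in the Chebyshev coefficients shows that $(1-\chi_h)r_\Lambda$ is within $O(N^{-\infty})$ of $\mathcal P_{c_0N}$. By (12), its image under $S$ has norm $O(\Lambda^{-s})$.

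By Lemma 6, $\chi_hr_\Lambda$ contributes $O(N^{-\beta}\Lambda^{\beta-s})$. Both bounds sum over $\Lambda$ to $O(N^{-s})$. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Boundary modes

**Lemma 7** *For large $n$ and $C\le j\le\sqrt n$, there is a subspace of $L_2(\Omega)$ of dimension at least $cjn^{d-1}$ on which*
$$\|g\|_{H^{-\beta}}\lesssim(j/n^2)^\beta\|g\|,\qquad\mathrm{dist}(g,\mathcal P_{Cn})=O(n^{-\infty})\|g\| .$$

*Proof.* Fix an integer $k\ge\max(1,\beta/2)$, and let $j\ge2k$. Put $m=\lfloor n/j\rfloor$ and $h=m^{-2}$. The formula
$$F(\sin^2\vartheta)=\Big(\frac{\sin m\vartheta}{m\sin\vartheta}\Big)^2$$
defines a polynomial of degree $m-1$. It satisfies $0\le F(t)\le\min(1,h/t)$ on $[0,1]$, and $F\ge4/\pi^2$ on $[0,h]$.

Consider $q=PF^{4j}$, where $P$ has degree at most $3j$ and is divisible by $t^{2k}$. Then $\deg q\le7n$. For $h\le t\le1$, the inequalities of Chebyshev and Nikolskii give
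$$|P(t)|\le(3j+1)(4t/h)^{3j}h^{-1/2}\|P\|_{L_2[0,h]}.$$
Hence $|q(t)|\le(C_1h/t)^jh^{-1/2}\|q\|_{L_2[0,h]}$ for an absolute constant $C_1$, and so $\|q\|_{L_2[0,1]}\lesssim\|q\|_{L_2[0,C_1h]}$.

Require also that $q$ have mean zero on each of $j$ equal subintervals of $[0,C_1h]$. At least $j$ dimensions remain, and Poincaré's inequality gives
$$\|q\|_{L_2[0,1]}\lesssim(j/n^2)\|q'\|_{L_2[0,C_1h]}. \tag{16}$$

Near a boundary point where $\nabla G\ne0$, use $t=G(x)$ and $d-1$ of the original variables $x'$ as coordinates. Locally $\Omega=\{t>0\}$. Fix a smooth product cutoff $\chi$ in this chart, equal to one on a smaller box. Take the span of the functions
$$w=1_\Omega\,\chi\,q(t)\,\tau(x'),$$
where $\tau$ is a trigonometric polynomial of degree at most $n$ whose period cell is the base of the smaller box. This span has dimension at least $cjn^{d-1}$ and lies in $H^{2k}(\mathbb R^d)$. By (16) and Parseval's identity in $x'$, its members satisfy $\|w\|\lesssim(j/n^2)\|\nabla w\|$.

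Put $g=\Delta^kw$. Jensen's inequality in the Fourier variable gives $\|w\|\lesssim(j/n^2)^{2k}\|g\|$. Since $\|g\|_{H^{-2k}}\le\|w\|$, interpolation proves the first claim.

Finally, $g$ is a sum of derivatives of the polynomials $q(G)$, multiplied by derivatives of the functions $\chi\tau$. All sizes involved are at most $n^C\|g\|$. Polynomials of degree $Cn$ approximate the derivatives of $\chi$ to accuracy $O(n^{-\infty})$, and those of $\tau$ exponentially well. This proves the second claim. ∎

Apply the lemma with $n$ a small multiple of $N$ and $\lambda=\lambda_N$. By (12) and (3),
$$\|Sg\|\ge\|g\|/2\gtrsim(N^2/j)^\beta\|g\|_A$$
on the subspace. The singular values of $S:X\to L_2(\Omega)$ therefore satisfy
$$s_i\ge\tau_i:=c(N^{d+1}/i)^\beta,\qquad CN^{d-1}\le i\le cN^{d-1/2}. \tag{17}$$

#### 4.2.2 The oracle risk

Let $i_0=\lceil\max(CN^{d-1},\log^2N)\rceil$, and let $V_N$ be the sum of $\tau_i^2$ over the indices $i\ge i_0$ in (17). Then $V_N\asymp N^{2\beta+d}\kappa(N)$, except that an extra factor $(\log N)^{2-4\beta}$ appears when $d=1$ and $\beta>1/2$.

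The covariance of $\hat f_\lambda$ has eigenvalues $\epsilon^2s_i^2$. Whatever the bias, for $x>0$,
$$\mathbb E\exp(-x\|\hat f_\lambda-f\|^2/\epsilon^2)\le\prod_i(1+2xs_i^2)^{-1/2}.$$
Take $x=1/(2\tau_{i_0}^2)$, and use $\log(1+y)\ge y/2$ on $[0,1]$. This gives
$$\mathbb P\big(\|\hat f_{\lambda_N}-f\|^2\le\epsilon^2V_N/4\big)\le\exp\{-V_N/(8\tau_{i_0}^2)\}\le e^{-ci_0}. \tag{18}$$
Choose an integer $m$ with $m^{-2s}\asymp\epsilon^2m^{2\beta+d}\kappa(m)$.

*Small $\lambda$.* The variable $Z_\lambda^2=\|\hat f_\lambda\|_\lambda^2=\sum\sigma_jy_j^2$ decreases in $\lambda$, and $\mathbb EZ_{\lambda_N}^2\lesssim N^d$. By (6) and (11), $\|\lambda\partial_\lambda\hat f_\lambda\|\lesssim N^{2\beta}Z_\lambda$.

Let $n\ge m$ be an integer. With probability $1-O(n^{-2})$, the estimate is $n^C$-Lipschitz in $\log\lambda$ on $[\lambda_{n+1},\lambda_n]$. Since $\epsilon\ge n^{-C}$, a net with polynomially many points in $n$ then approximates this part of the path to within $\epsilon$. Apply (18) on the nets and sum over $n$. With probability tending to one, uniformly in $f\in\Theta$,
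$$\inf_{\lambda\le\lambda_m}\|\hat f_\lambda-f\|^2\gtrsim\epsilon^2V_m .$$

*Large $\lambda$.* For $\lambda\ge\lambda_m$ we have $\|\hat f_\lambda\|_\Phi\le\lambda_m^{-1/2}Z_{\lambda_m}$. By (8), with probability tending to one, all these estimates are within $e^{-m/2}$ of $\mathcal P_n$, where $n=\lceil C_0m\rceil$.

Take $f=cM^{-s}\chi(x)\cos(Mx_1)$, where $\chi\ne0$ is smooth and supported in $K$, and $M$ is a large multiple of $m$. This function belongs to all three parameter spaces. Integration by parts and the last inequality of Lemma 2, with $\beta=0$, give
$$|\langle\chi\cos(Mx_1),p\rangle|\lesssim(n/M)\|p\|\qquad(p\in\mathcal P_n).$$
Hence $\mathrm{dist}(f,\mathcal P_n)\gtrsim m^{-s}$.

Together the two ranges give $\mathcal R(\Theta)\gtrsim\min(m^{-2s},\epsilon^2V_m)$. This proves (a) and (b).

#### 4.2.3 Interior error

Let $p$ be the $L_2$ projection of $f$ on $\mathcal P_{c_0N}$, and write
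$$f-Sf=(f-p)+(p-Sp)-S(f-p).$$
By (11)–(13), the bias is $O(N^{-s})$ on compact subsets and $O(N^{\beta-s})$ on $\Omega$. By (11), the variance on a compact subset is at most $C\epsilon^2N^{2\beta}\sum\sigma_j\lesssim\epsilon^2N^{2\beta+d}$. Lemma 3 bounds the variance on $\Omega$. This proves (c). ∎

### 4.3 Proof of Theorem 3

#### 4.3.1 Low frequencies of polynomials

Let $\Pi_R$ be the orthogonal projection on the span of $\{\varphi_j:\omega_j\le R\}$. The space $H_0^{2k}(\Omega)$ lies in the domain of $L^k$, so
$$\|\Pi_R\Delta^kw\|\le R^{2k}\|w\|,\qquad\|w-\Pi_Rw\|\le R^{-2k}\|\Delta^kw\|\qquad(w\in H^{2k}_0(\Omega)). \tag{19}$$

**Lemma 8** *(a) For every $\delta>0$ there is $R$ such that $\|p\|\le e^{\delta n}\|\Pi_{Rn}p\|$ on $\mathcal P_n$, for large $n$.*

*(b) For every $R$ there is $c>0$ such that, for large $n$, $\|\Pi_{Rn}p\|\le e^{-cn}\|p\|$ on a two-dimensional subspace of $\mathcal P_{4n}$.*

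*Proof.* (a) Fix a small $h$. Apply Chebyshev's growth bound to the vector-valued polynomial $t\mapsto p(t\,\cdot)$ on $[1/2,1-h]$. It gives
$$\|p\|\lesssim e^{Cn\sqrt h}\|p\|_{L_2((1-h)\Omega)}.$$
Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $(1-h)\Omega$, and $|\partial^\alpha\chi|\le(C_hn)^{|\alpha|}$ for $|\alpha|\le2n$. Such a cutoff is obtained by $2n$ mollifications at scale $ch/n$.

Cauchy's estimate gives $|\partial^\alpha p|\le C^n\alpha!\|p\|$ on $\Omega$, so $\|\Delta^n(\chi p)\|\le(C_h'n)^{2n}\|p\|$. By (19) with $R=eC_h'$,
$$e^{-2Cn\sqrt h}\|p\|^2\lesssim\langle p,\chi p\rangle\le\|\Pi_{Rn}p\|\,\|p\|+e^{-2n}\|p\|^2 .$$
The claim follows when $h$ is small enough.

(b) Let $l$ be affine with $l(\Omega)=(0,1)$, and fix a small $\vartheta_0>0$. Put $w_0=G^{2k}l^n$ with $k=\lfloor\delta n\rfloor$. For $\delta$ small and $n$ large, at least half the mass of $w_0^2$ lies in $\{l\ge\cos\vartheta_0\}$. Indeed, $w_0\le\cos^n\vartheta_0$ off this set, whereas $w_0\ge c^{2k}\cos^n(\vartheta_0/2)$ on a fixed ball.

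The Chebyshev polynomials satisfy $\mathsf T_j'(\cos\vartheta)=j\sin(j\vartheta)/\sin\vartheta$. For $\vartheta\le\vartheta_0$ and large $n$, the average of $|\mathsf T_j'(\cos\vartheta)|$ over $n\le j\le2n$ is at least $cn/\vartheta_0$. So for some such $j$, the function $w_1=w_0\mathsf T_j(l)$ satisfies
$$\frac n{\vartheta_0}\|w_0\|^2\lesssim\int_\Omega w_0^2|\nabla\mathsf T_j(l)|=\int_\Omega|w_0\nabla w_1-w_1\nabla w_0|\le\|w_0\|(\|\nabla w_1\|+\|\nabla w_0\|).$$
The implied constant does not depend on $\vartheta_0$. Taking $\vartheta_0$ small, we find $w\in\{w_0,w_1\}$ with $\|\nabla w\|\ge2Rn\|w\|$.

Since $G^{2k}$ divides $w$, we have $w\in H_0^{2k}(\Omega)$. By Jensen's inequality, $p_0=\Delta^kw$ satisfies $\|p_0\|\ge(2Rn)^{2k}\|w\|$. Also
$$x_1p_0=\Delta^{k-1}\{\Delta(x_1w)-2k\,\partial_1w\}.$$
Let $p=(a_1+a_2x_1)p_0$ with $a_1^2+a_2^2=1$. This lies in $\mathcal P_{4n}$ if $\delta$ is small. By (19) and Lemma 2, $\|\Pi_{Rn}p\|\le n^C4^{-k}\|p_0\|$.

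On the other hand, Lemma 2 shows that $|p_0|$ exceeds half its maximum on a ball of radius $cn^{-2}$ in $\Omega$. Hence $\|p\|\ge n^{-C}\|p_0\|$, and (b) follows. ∎

#### 4.3.2 Exponential instability

Combine (8), at $N=m$, with Lemma 8(a) for $\delta=1/(2C_0)$. For a constant $R_1$ and all large $m$,
$$\|v\|\le B_m\|v\|_A+\lambda_m^{1/2}\|v\|_\Phi\quad(v\in\mathcal H),\qquad B_m=e^m/b(R_1m). \tag{20}$$
The numbers $\Lambda_m=\lambda_m/B_m^2$ decrease to zero, and $\log(1/\Lambda_m)\le m^C$.

Let $\Lambda_{m+1}\le\lambda\le\Lambda_m$. Using (20) at $m+1$ together with (7),
$$\|Sg\|\le2B_{m+1}\|g\|_A. \tag{21}$$
We also have $\|v-Sv\|_A\le\lambda^{1/2}\|v\|_\Phi$ and $\|v-Sv\|_\Phi\le\|v\|_\Phi$. So (20) at $m$ gives
$$\|v-Sv\|\le2\lambda_m^{1/2}\|v\|_\Phi. \tag{22}$$

Since $\gamma\ge1$, we can fix $R_2$ with $B_{m+1}b(R_2m)\le e^{-m}$ for large $m$. Lemma 8(b) gives a two-dimensional space of $p\in\mathcal P_{c_0m}$ on which $\|\Pi_{R_2m}p\|\le e^{-cm}\|p\|$. Let $v=v(p)$ be as in (9), and put $g=\Pi_{R_2m}v$. Then $\|g\|\lesssim e^{-cm}\|p\|$.

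However, (21) and (4) give $\|S(v-g)\|\lesssim e^{-m}\|p\|$, while (22) and (9) give $\|Sv-p\|\lesssim e^{-cm}\|p\|$. Thus $\|Sg\|\ge\|p\|/2$. We have found a constant $c_1>0$ and a two-dimensional subspace $\mathcal G_m$ of the range of $\Pi_{R_2m}$ such that
$$\|Sg\|\ge e^{c_1m}\|g\|\qquad(g\in\mathcal G_m,\ \Lambda_{m+1}\le\lambda\le\Lambda_m). \tag{23}$$

#### 4.3.3 All tuning parameters at once

Let $\alpha\le\alpha_0=c_1/(4R_2)$ and $\epsilon\le1$. Decompose the Gaussian signal as $f=Jz+f'$. Here $z$ is standard normal in $\mathbb R^2$ and independent of $f'$, and $J$ maps $\mathbb R^2$ onto $\mathcal G_m$ with $\|Jx\|\ge e^{-2\alpha R_2m}|x|$.

With $t=\log(1/\lambda)$, write $\hat f_\lambda=SJz+U_t$, where $U_t$ is independent of $z$. Let $x(t)\in\mathbb R^2$ minimize $\|SJx+U_t\|$. By (23), for $\Lambda_{m+1}\le\lambda\le\Lambda_m$,
$$\|\hat f_\lambda\|\ge e^{c_1m/2}|z-x(t)|. \tag{24}$$
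We show that $z$ is unlikely to come within $\delta=e^{-c_1m/4}$ of the curve $x(t)$.

By (6), $U_t$ and $SJ$ extend holomorphically to $|\mathrm{Im}\,t|<\pi/2$. There $\|U_t\|_\Phi^2\le|\lambda|^{-2}\sum\mu_j(y_j')^2$, where the $y_j'$ are the data generated by $f'$, and a similar bound holds for $SJ$. The sum has bounded expectation, so it is at most $e^m$ with probability $1-O(e^{-m})$. Condition on a value of $(f',W)$ for which this holds.

Cover the range of $t$ by at most $m^C$ subintervals of length at most one. Consider one of them, with midpoint $t_0$. Let $\Gamma(t)$ be the Gram determinant of $SJ$, so that $\Gamma(t_0)\ge1$. By Cramer's rule, $\Gamma(t)$ and $\Gamma(t)x(t)$ extend holomorphically to $|t-t_0|\le3/2$, where they are bounded by $\exp(m^C)$.

Draw a square grid of mesh $\delta$ with $x(t_0)$ at the center of a cell. For a grid line $\{x_i=a\}$ with $|a|\le2m$, the function $\Gamma(t)(x_i(t)-a)$ has modulus at least $\delta/2$ at $t_0$. By Jensen's formula it has at most $m^C$ zeros in the subinterval. There are $O(m/\delta)$ such lines, so the curve visits at most $m^C/\delta$ cells in $[-2m,2m]^2$.

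The $\delta$-neighborhood of the curve therefore meets $[-m,m]^2$ in area at most $m^C\delta$. The vector $z$ has a bounded density, and $\mathbb P(|z|>m)=e^{-m^2/2}$. Sum over the subintervals and then over $m\ge m_0$. By (24), for large $m_0$,
$$\mathbb P\Big(\inf_{\lambda\le\Lambda_{m_0}}\|\hat f_\lambda\|<e^{c_1m_0/4}\Big)\lesssim e^{-cm_0},\qquad\text{uniformly in }\epsilon\le1. \tag{25}$$

For $\lambda\ge\Lambda_{m_0}$, let $S^0$ and $\sigma_j^0$ correspond to $\lambda=\Lambda_{m_0}$. Monotonicity in (6) gives
$$C\|\hat f_\lambda-f\|\ge\|\hat f_\lambda-f\|_A\ge\|f-S^0f\|_A-\epsilon\Big\{\sum_j(\sigma^0_j\xi_j)^2\Big\}^{1/2}.$$
The right side does not depend on $\lambda$, and it has an almost surely positive limit as $\epsilon\to0$. Combining this with (25) and letting $m_0\to\infty$ proves the limit in (a). Consistency on a set of signals of positive probability would contradict that limit, by dominated convergence.

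For (b), there is a fixed $a>0$ such that $af$ lies in the given ellipsoid with probability at least $1/2$. Scaling the signal is equivalent to scaling $\epsilon$, so (a) gives the lower bounds. The upper bounds follow by letting $\lambda\to\infty$. ∎
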